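# Density estimation by probing depth: a short proof of the limit theorem under a weak moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fraiman, Liu and Meloche (1997) estimate a multivariate density $f=g\circ D$ by smoothing the sample values of a depth $D$. Their main theorem states that, under smoothness and rate conditions, the limit law at a point is unchanged when $D$ is replaced by an estimate $\hat D_n$. We give a short proof in which one linearization handles both the numerator and the denominator of the estimator. Our smoothness and rate conditions are weaker than theirs, but we add the condition $\mathrm E\|\hat D_n-D\|_\infty^2=o(n^{2/5})$. It is automatic when the error is bounded by a constant, as the original proof tacitly supposes. An example shows that the theorem as printed is false if nothing is added.

**Key words:** Data depth, kernel density estimation, plug-in estimator, asymptotic normality.

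**AMS subject classification:** 62G07, 62G20, 62H12.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $\mathcal R^p$, and that $f=g\circ D$ for a real function $D$, such as a depth. Observations of equal depth can then be pooled, however far apart they lie. On this basis Fraiman, Liu and Meloche (1997), hereafter FLM, introduced the estimator

$$
\hat f(x;D,h)=\frac{\frac1n\sum_{i=1}^nK_h(D(x)-D(X_i))}{\int K_{h_f}(D(x)-D(t))\,dt},\qquad K_b(u)=\frac1bK\Big(\frac ub\Big). \tag{1}
$$

Their Theorem 1 gives its asymptotic normality at the univariate rate $\sqrt{nh}$. Their main result, Theorem 2, asserts the same limit for $\hat f(x;\hat D_n,h)$, under conditions on the error $\delta_n=\sup_t|\hat D_n(t)-D(t)|$ and on certain product moments of $\hat D_n-D$.

Related results are known in particular settings. Stute and Werner (1991) and Liebscher (2005) study elliptical densities. Proksch et al. (2022) show that estimating the distance-to-measure function does not affect the limit law of a kernel estimate of the density of its values. Cholaquidis et al. (2018) smooth over estimated level sets using a split sample. For a general $\hat D_n$ under the conditions of FLM, the original proof is the only one we know.

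That proof expands the kernel to third order, separately in the numerator and the denominator. It calls for four second-moment calculations, two cubic remainders and four lemmas. The long expansion is needed because the remainder is bounded by its supremum. With bandwidth $b$, the remainder after the linear term would then be of order $\delta_n^2/b^3$, which is too large even when $\delta_n\asymp n^{-1/2}$.

However, this remainder vanishes outside a band of depths whose mass is of order $b$. Its integral is therefore of order $\delta_n^2/b^2$, and the rate condition of FLM already makes that negligible. The argument applies equally to the empirical measure and to Lebesgue measure. It removes the analysis of the quadratic and cubic terms from both halves of the proof.

Kernel expansions are the usual tool for density estimates computed from estimated observations (see, for example, Samb, 2010), and confining a remainder to the support of the kernel is a familiar device. Our treatment of the linear term by a second moment and integration by parts is due to FLM, and is proved in full below.

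One correction is unavoidable. In bounding the diagonal terms of a double sum, FLM move the random variable $\delta_n$ outside an expectation. This is legitimate if their rate condition holds for a non-random bound on $\delta_n$, and under that reading our Theorem 2 contains theirs. If the rate holds only in probability, as printed, their statement is false (Section 3). We keep the rate in probability and add the condition $\mathrm E\,\delta_n^2=o(n^{2/5})$, which even allows the mean squared error to diverge.

## 2 Main Results

Fix $x\in\mathcal R^p$ and put $r=D(x)$. We work under the following assumptions. The proofs are deferred to the Appendix.

**H0:** $nh^5\to\beta^2$ for some $\beta\in(0,\infty)$, and $0<h_f=o(h)$.

**H1:** $K$ is symmetric and twice continuously differentiable, vanishes outside an interval $[-c,c]$, and satisfies $\int K=1$.

**H2:** The $X_i$ are i.i.d. with density $f=g\circ D$. The functions $f$ and $g$, and their derivatives of order at most two, are bounded and continuous.

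**H3:** There are an open interval $I\ni r$ and a one-to-one $C^1$ map $T:I\times(0,1)^{p-1}\to\mathcal R^p$, whose image is $D^{-1}(I)$ up to a null set, such that $D(T(u,\theta))=u$. With $J_T$ denoting the Jacobian, the functions $\partial_uT$, $J_T$, $\partial_uJ_T$ and $\partial_u^2J_T$ are bounded and continuous. The function $\mathcal L_D(u)=\int|J_T(u,\theta)|\,d\theta$ is positive at $r$.

These follow from the assumptions of FLM with the same labels. The requirements on the image of $T$ and on $\mathcal L_D(r)$ are implicit there, since FLM change variables by $T$ and divide by $\mathcal L_D(r)$. We do not need their third derivative of $K$, or their assumption H4 on the inverse images and support of $D$.

By a standard fact of degree theory, the Jacobian of a one-to-one $C^1$ map on a connected open set cannot take both signs. Thus $|J_T|$ is as smooth as $J_T$. The substitution $t=T(u,\theta)$ shows that, on $I$, the image of Lebesgue measure under $D$ has density $\mathcal L_D$, and $D(X_1)$ has density $f_D=g\mathcal L_D$. Both densities are $C^2$ on $I$. Write $\alpha=\int u^2K(u)\,du$.

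**Theorem 1** *Under **H0–H3**,*

$$
\sqrt{nh}\,\{\hat f(x;D,h)-f(x)\}\xrightarrow{\mathcal L}
N\left(\frac{\alpha\beta}{2}\,\frac{f_D''(r)}{\mathcal L_D(r)},\ \frac{f(x)}{\mathcal L_D(r)}\int K^2\right).
$$

Now let $\hat D_n$ be a jointly measurable estimate of $D$ that does not depend on the order of the observations. FLM use this symmetry when they reduce every pair of indices to $(1,2)$. In their notation, put

$$
A_n(x,t)=\{\hat D_n(x)-\hat D_n(t)\}-\{D(x)-D(t)\},
$$

$$
G_{nk}(s,t)=n\,\mathrm E\{A_n^k(x,s)A_n^k(x,t)\},
$$

$$
H_{nk}(s,t)=n\,\mathrm E\{A_n^k(x,X_1)A_n^k(x,X_2)\mid X_1=s,\ X_2=t\}.
$$

Conditions on $H_{nk}$ refer to some version of the conditional expectation. Call a sequence of functions *bounded in $C^2$* if its derivatives of orders $0$, $1$ and $2$ are continuous and bounded uniformly in $n$. FLM assume that $G_{nk}$ and $H_{nk}$ are bounded in $C^2$ for $k=1,2$ (their Lemma 1 also needs the bound of order $0$), and that

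$$
\sqrt{nh}\,\delta_n^3=o_P(h_f^4). \tag{2}
$$

**Theorem 2** *Assume **H0–H3**, let $\hat D_n$ be as above, and suppose that*

*(i) $G_{n1}$ and $H_{n1}$ are bounded in $C^2$, and $H_{n2}$ is uniformly bounded;*

*(ii) $\delta_n=o_P(hh_f)$;*

*(iii) $\mathrm E\,\delta_n^2=o(n^{2/5})$.*

*Then*

$$
\sqrt{nh}\,\{\hat f(x;\hat D_n,h)-\hat f(x;D,h)\}\xrightarrow{\mathcal P}0,
$$

*so the limit in Theorem 1 also holds for $\hat f(x;\hat D_n,h)$.*

Condition (i) is part of what FLM assume. Condition (ii) is weaker than (2): since $\sqrt{nh}\asymp h^{-2}$, (2) says that $\delta_n^3=o_P(h^2h_f^4)$, and $h^2h_f^4\le(hh_f)^3$ for large $n$. For example, if $\delta_n=O_P(n^{-1/2})$, it now suffices that $h_f\gg n^{-3/10}$, in place of $h_f\gg n^{-11/40}$.

Condition (iii) is the addition. It holds whenever $\delta_n$ is bounded by a constant, and hence whenever $D$ and $\hat D_n$ take values in $[0,1]$, as the halfspace and simplicial depths do. We use (iii) and the bound on $H_{n2}$ only to prove that

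$$
h\,\mathrm E\big[A_n^2(x,X_1)\,K_h'(r-D(X_1))^2\big]\to0, \tag{3}
$$

where $K_h'$ is the derivative of $K_h$. This is the limit that FLM obtain by treating $\delta_n$ as non-random. Our proof therefore covers every case in which that step of theirs is valid, and in those cases it needs no assumption with $k=2$.

## 3 Counterexample

The following example satisfies all the hypotheses printed in Theorem 2 of FLM, but not its conclusion. It shows that (iii) cannot simply be deleted, and it is not used in the proofs. The idea is that one rare, very large error can hide a systematic error from $H_{n1}$.

**Example 1** Let $p=1$, $D(t)=t$ and $x=0$, and let $f=g$ be the standard normal density. Take $h=n^{-1/5}$, $h_f=h^{3/2}$, and a smooth, symmetric, compactly supported probability density $K$ with $K(0)>0$. Assumptions H0–H4 of FLM hold with $T(u)=u$. (Their H3 requires $D$ to take all real values.)

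Put $q=h/n=h^6$. For $n\ge3$ we first construct an index $\tau\in\{0,\dots,n\}$ with

$$
\Pr(\tau=i\mid X_1,X_2)=q,\qquad i=1,\dots,n.
$$

Let $F$ be the normal distribution function. The odd and even binary digits of $F(X_i)$ give independent uniform variables $V_i$ and $W_i$. The fractional part $W$ of $\sum W_i$ is uniform and independent of $(X_1,X_2,V_1,\dots,V_n)$. Let $\tau$ be the index for which $V_\tau$ has rank $\lceil W/q\rceil$ among the $V_i$, and let $\tau=0$ if there is none.

Now define

$$
\xi_i=h^3\Big(1-\frac{\mathbf 1\{\tau=i\}}{2q}\Big),\qquad \hat D_n(X_i)=X_i+\xi_i\,\mathrm{sign}(X_i),
$$

and set $\hat D_n(t)=t$ away from the sample. This estimate is symmetric in the observations. For fixed $t$ we have $A_n(0,t)=0$ almost surely, so $G_{n1}=G_{n2}=0$. Also,

$$
\mathrm E(\xi_1\xi_2\mid X_1,X_2)=0,\qquad
\mathrm E(\xi_1^2\xi_2^2\mid X_1,X_2)=h^{12}\Big(\frac1{2q}-1\Big).
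$$

Hence $H_{n1}=0$, and $H_{n2}$ is a constant between $0$ and $h/2$. On the event $\{\tau=0\}$, which has probability $1-h$, we have $\delta_n=h^3$ and $\sqrt{nh}\,\delta_n^3=h^7=o(h_f^4)$. Thus (2) holds.

Both estimators have denominator $1$. On $\{\tau=0\}$, their difference is the average of the i.i.d. variables

$$
Z_i=K_h(|X_i|+h^3)-K_h(|X_i|).
$$

Since $|Z_i|\le h\|K'\|_\infty$, this average has variance $O(h^7)$. By dominated convergence,

$$
h^{-2}\,\mathrm EZ_1=2\int_0^\infty\frac{K(v+h^2)-K(v)}{h^2}\,f(hv)\,dv\to-2f(0)K(0).
$$

As $\sqrt{nh}=h^{-2}$, it follows that

$$
\sqrt{nh}\,\{\hat f(0;\hat D_n,h)-\hat f(0;D,h)\}\xrightarrow{\mathcal P}-2f(0)K(0)\ne0.
$$

The two estimators therefore have different limit laws. □

## 4 Conclusion

Under **H0–H3** and the rate $\delta_n=o_P(hh_f)$, estimating the depth can affect the limit law of (1) only through a term linear in $\hat D_n-D$. Conditions (i) and (iii) make that term negligible. Example 1 shows that some control of rare large errors is needed. As in FLM, conditions (i) and (ii) must be checked for each particular depth.

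## Appendix: Proofs of Theorems 1 and 2

Write $U(t)=r-D(t)$, and let $N_n$ and $L_n$ be the numerator and denominator of (1). We take $n$ so large that $h_f\le h$ and $[r-(c+1)h,\,r+(c+1)h]\subset I$. By **H0**, $h^2\sqrt{nh}\to\beta$.

**Proof of Theorem 1:** If $\varphi$ is $C^2$ near $r$, Taylor's formula and the symmetry of $K$ give

$$
\int K_b(r-u)\varphi(u)\,du=\varphi(r)+\tfrac12\alpha b^2\varphi''(r)+o(b^2)\qquad(b\to0).
$$

Hence $L_n=\mathcal L_D(r)+o(h^2)$ and $\mathrm EN_n=f_D(r)+\frac12\alpha h^2f_D''(r)+o(h^2)$. Since $f_D(r)=f(x)\mathcal L_D(r)$,

$$
\sqrt{nh}\,\Big\{\frac{N_n}{L_n}-f(x)\Big\}
=\frac{\sqrt{nh}\,(N_n-\mathrm EN_n)+\frac12\alpha\beta f_D''(r)+o(1)}{L_n}.
$$

The random term on the right is a sum of $n$ independent centred variables, each bounded by $2\|K\|_\infty/\sqrt{nh}\to0$. Its variance is

$$
\int K^2(v)f_D(r-hv)\,dv-h(\mathrm EN_n)^2\to f_D(r)\int K^2.
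$$

The result follows from Lindeberg's theorem, or from Chebyshev's inequality if this limit is zero. □

The next lemma is the first-derivative case of Lemma 1 of FLM.

**Lemma 1** *Assume **H0**, **H1** and **H3**. Let $b=h$ or $b=h_f$, and put $w(t)=K_b'(U(t))$. If $\Phi_n:\mathcal R^p\times\mathcal R^p\to\mathcal R$ is bounded in $C^2$, then*

$$
\iint\Phi_n(s,t)\,w(s)\,w(t)\,ds\,dt=O(1).
$$

**Proof:** For $u,v\in I$, let

$$
\Psi_n(u,v)=\iint\Phi_n(T(u,\theta),T(v,\eta))\,|J_T(u,\theta)|\,|J_T(v,\eta)|\,d\theta\,d\eta.
$$

By **H3** and the chain rule, $\partial_u\partial_v\Psi_n$ is continuous and uniformly bounded. Changing variables and integrating by parts once in each of $u$ and $v$, we find that the integral equals

$$
\iint\Psi_n(u,v)K_b'(r-u)K_b'(r-v)\,du\,dv
=\iint\partial_u\partial_v\Psi_n(u,v)\,K_b(r-u)K_b(r-v)\,du\,dv.
$$

Its absolute value is at most $\|\partial_u\partial_v\Psi_n\|_\infty(\int|K|)^2$. □

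**Proof of Theorem 2:** Write $A(t)=A_n(x,t)$, so that $|A|\le2\delta_n$ and $\hat D_n(x)-\hat D_n(t)=U(t)+A(t)$. Let $\mu$ be either the empirical measure, with $b=h$, or Lebesgue measure, with $b=h_f$. Replacing $D$ by $\hat D_n$ changes $N_n$ in the first case, and $L_n$ in the second, by

$$
\Delta=\int\{K_b(U+A)-K_b(U)\}\,d\mu.
$$

Since $N_n=O_P(1)$ and $L_n\to\mathcal L_D(r)>0$, it suffices to show that $\Delta=o_P(h^2)$ in both cases.

*Linearization.* Put $w=K_b'(U)$ and $S=\int Aw\,d\mu$. By (ii), the event $\{2\delta_n\le b\}$ has probability tending to one. On this event, Taylor's formula gives

$$
|K_b(U+A)-K_b(U)-Aw|\le\frac{2\|K''\|_\infty\,\delta_n^2}{b^3}\,\mathbf 1\{|U|\le(c+1)b\},
$$

because all three terms on the left vanish where $|U|>(c+1)b$. The densities $f_D$ and $\mathcal L_D$ are bounded near $r$, so $\mathrm E\,\mu\{|U|\le(c+1)b\}=O(b)$ in both cases. Markov's inequality and (ii) now give

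$$
\Delta-S=(\delta_n/b)^2\,O_P(1)=o_P(h^2).
$$

It remains to show that $nh\,\mathrm ES^2\to0$.

*The linear term.* For Lebesgue measure, Fubini's theorem applies because $n\,\mathrm E|A(s)A(t)|\le\|G_{n1}\|_\infty$ and $w$ is integrable. By Lemma 1,

$$
nh\,\mathrm ES^2=h\iint G_{n1}(s,t)\,w(s)w(t)\,ds\,dt=O(h).
$$

For the empirical measure, $S$ is the average of the exchangeable variables $Y_i=A(X_i)w(X_i)$. Lemma 1 again gives

$$
nh\,\mathrm ES^2=h\,\mathrm EY_1^2+h\,\frac{n-1}{n}\iint H_{n1}(s,t)f(s)f(t)\,w(s)w(t)\,ds\,dt=h\,\mathrm EY_1^2+O(h).
$$

*The diagonal term.* We must finally prove (3), that is, $h\,\mathrm EY_1^2\to0$. Let $Q=\sum_iY_i^2$ and $M=\max_iY_i^2$. Then

$$
(Q-M)^2\le\sum_iY_i^2(Q-Y_i^2)=\sum_{i\ne j}Y_i^2Y_j^2,
$$

so Jensen's inequality yields

$$
n\,\mathrm EY_1^2=\mathrm EQ\le\mathrm EM+n\,(\mathrm EY_1^2Y_2^2)^{1/2}.
$$

The function $w$ is $O(h^{-2})$ uniformly and vanishes outside a set of probability $O(h)$. Hence $\mathrm EM=O(h^{-4}\,\mathrm E\delta_n^2)$, and

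$$
\mathrm EY_1^2Y_2^2\le n^{-1}\|H_{n2}\|_\infty\{\mathrm Ew^2(X_1)\}^2=O(n^{-1}h^{-6}).
$$

Therefore

$$
h\,\mathrm EY_1^2=O\Big(\frac{\mathrm E\delta_n^2}{nh^3}+\frac1{\sqrt{nh^4}}\Big).
$$

This tends to zero by (iii), since $nh^3\asymp n^{2/5}$ and $nh^4\to\infty$. □

## References

[1] Cholaquidis, A., Fraiman, R., Ghattas, B. and Kalemkerian, J. (2018). A combined strategy for multivariate density estimation. arXiv:1812.04343.

[2] Fraiman, R., Liu, R. Y. and Meloche, J. (1997). Multivariate density estimation by probing depth. In *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes – Monograph Series, Vol. 31.

[3] Liebscher, E. (2005). A semiparametric density estimator based on elliptical distributions. *J. Multivariate Anal.* **92**, 205–225.

[4] Proksch, K., Weitkamp, C. A., Staudt, T., Lelandais, B. and Zimmer, C. (2022). From small scales to large scales: distance-to-measure density based geometric analysis of complex data. arXiv:2205.07689.

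[5] Samb, R. (2010). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.

[6] Stute, W. and Werner, U. (1991). Nonparametric estimation of elliptically contoured densities. In *Nonparametric Functional Estimation and Related Topics*, Ed. G. Roussas, pp. 173–190. NATO ASI Series.
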